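\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.75cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{axiom}{Axiom}
\newtheorem*{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Xv}{\boldsymbol{X}}
\newcommand{\Yv}{\boldsymbol{Y}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

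\begin{document}

\title[Allocation Mechanisms without Scale Invariance]{Frictional Allocation Mechanisms without Scale Invariance: Rounding and Two-Part Tariffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Allocation mechanisms, risk sharing, frictional participation, fixed fees, Chv\'atal functions}

\begin{abstract}
Ghossoub, Principi, and Wang characterize worst-case conditional mean allocation mechanisms by nine conditions. One of them, Scale Invariance, excludes fixed fees and indivisible lots. We remove it. For at least three agents with integrable endowments on any probability space, five of their conditions and a locality property hold if and only if the mechanism is a pointwise limit of \emph{rounded conditional means}. These are built from finitely many conditional expectations by weighted sums and rounding down. Given the five conditions, locality follows from their continuity condition. No bound on the number of rounding stages suffices for all state spaces. On finite state spaces with strict frictions, the limit can be replaced by a single worst case. Under continuity, weakening Scale Invariance to economies of scale yields exactly the menus of two-part tariffs that are closed under combination. We also recover the original theorem from six of its nine conditions, which are independent on every nontrivial probability space.
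\end{abstract}

\maketitle

\section{Introduction}

A platform that pools and redistributes risky endowments charges for the service, and its charges need not be proportional to the size of a position. It may collect a membership fee, offer volume discounts, or hedge only in whole lots. In each case, splitting a position between two accounts does not lower the bill. This paper determines which allocation mechanisms are compatible with that principle when proportionality is not imposed.

The frictionless benchmark is the conditional mean risk-sharing rule of Denuit and Dhaene \cite{DD}, axiomatized by Jiao et al.\ \cite{JKLW}. Ghossoub, Principi, and Wang \cite{GPW} brought frictions into this theory through the axiom of \emph{Frictional Participation}, which expresses the principle above. Their main result \cite[Theorem 2]{GPW} states that an allocation mechanism satisfies nine conditions if and only if each agent receives the infimum of the conditional expectations of her endowment over a common set of probability measures. Among the nine is \emph{Scale Invariance}, which makes charges proportional to size. It excludes fixed participation fees, although such fees are the first example of a friction given in \cite{GPW}. We know of no characterization that dispenses with it.

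In the theory of risk measures, homogeneity is usually relaxed to concavity. That gives nothing here, since concavity and Frictional Participation together restore Scale Invariance. The mechanisms we are looking for are therefore not concave, and no family of affine functionals has them as its lower envelope.

Our main result (Theorem \ref{thm:main}) shows that one further operation accounts for all of them: rounding down to an integer. We keep five of the nine conditions and weaken a sixth, continuity, to a locality property. The mechanisms that satisfy these are exactly the pointwise limits of \emph{rounded conditional means}, which combine finitely many conditional expectations through weighted sums and floors. Equivalently, they are the increasing limits of worst cases over sets of rounded conditional means. The probability space and the information sets are arbitrary. The formula of \cite{GPW} is the case of one set and no floors.

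Further assumptions give simpler formulas. If the state space is finite and offsetting risky positions incur a cost that grows linearly with their size, a single worst case suffices (Theorem \ref{thm:finite}). For mechanisms continuous from above, economies of scale characterize menus of \emph{two-part tariffs}, in which agents pay fixed fees to have unfavorable models removed from the worst case (Theorem \ref{thm:tariff}). One inequality from Scale Invariance, added to the five conditions, gives back the mechanisms of \cite{GPW} without any continuity assumption (Theorem \ref{thm:SI}).

Section \ref{sec:economy} describes the economy, and Section \ref{sec:results} states the axioms and the representations. Section \ref{sec:examples} gives examples that limit how far the representations can be simplified. Section \ref{sec:math} discusses related mathematical work, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendices.

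\section{The Economy}\label{sec:economy}

\subsection{Allocations}
We use the model of \cite{GPW}. Fix a probability space $(\Omega,\F,\PP)$, let $\X=L^1(\F)$, and let $\Sigma$ be the collection of sub-$\sigma$-algebras of $\F$. Relations between random variables, including measurability, hold up to null sets. Infima and suprema of families of random variables are essential ones, with values in $[-\infty,\infty]$. We write $\min$ or $\max$ when one member of the family attains the bound almost surely.

Throughout, there are $n\ge3$ agents, indexed by $[n]=\{1,\dots,n\}$. A vector $\Xv\in\X^n$ is an \emph{allocation of} $S^{\Xv}:=\sum_iX_i$. With $\ev^{(i)}$ the $i$th unit vector, a transfer of $Z\in\X$ from $i$ to $j$ turns $\Xv$ into
\[
\Xv_{i\to j}(Z):=\Xv-Z\ev^{(i)}+Z\ev^{(j)}.
\]

\subsection{Allocation Mechanisms}
We study mappings $H:\X^n\times\Sigma\to\X^n$, where $H_i(\Xv|\G)$ is what agent $i$ receives under the information set $\G$. The \emph{global frictional cost} is
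\[
\mathcal C^{\Xv,\G}(H):=S^{\Xv}-\sum_{i=1}^nH_i(\Xv|\G).
\]
If it is always nonnegative, $H$ is an \emph{allocation mechanism}, written $H\in\mathcal{AM}$.

Let $\G^S$ be the $\sigma$-algebra generated by $\G$ and $S$. For $\A\in\Sigma$, let $\Delta(\A)$ consist of the probability measures $Q$ that agree with $\PP$ on $\A$ and have a bounded density $W$ with respect to $\PP$. Then $\E[W|\A]=1$ and $\E^Q[X|\A]=\E[WX|\A]$. Two such densities can be \emph{pasted} along $A\in\A$: the density $\one_AW+\one_{A^c}W'$ again defines a member of $\Delta(\A)$.

\section{Allocation Mechanisms without Scale Invariance}\label{sec:results}

\subsection{Axioms and Properties}
We first recall the conditions of \cite{GPW}. Each is required for all $\G\in\Sigma$, all $S\in\X$, all allocations $\Xv$ of $S$, and all distinct $i,j\in[n]$.

\begin{axiom}[\textbf{Internal Fairness -- IF}]
If $X_i\ge X_j$, then $H_i(\Xv|\G)\ge H_j(\Xv|\G)$.
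\end{axiom}

\begin{axiom}[\textbf{Operational Anonymity -- OA}]
$H_k(\Xv_{i\to j}(X_i)|\G)=H_k(\Xv|\G)$ for $k\notin\{i,j\}$.
\end{axiom}

\begin{axiom}[\textbf{Frictional Participation -- FP}]
If $X_j=0$, $Z\in\X$, and $\Yv=\Xv_{i\to j}(Z)$, then
\[
H_i(\Yv|\G)+H_j(\Yv|\G)\le H_i(\Xv|\G)+H_j(\Xv|\G).
\]
\end{axiom}

\begin{property}[\textbf{Information Anonymity -- IA}]
$H_i(\Xv|\G)$ is $\G^S$-measurable.
\end{property}

\begin{property}[\textbf{Information Backtracking -- IB}]
If $X_i$ is $\G^S$-measurable, then $H_i(\Xv|\G)=X_i$.
\end{property}

\noindent\textbf{Terminology.} We call IF, OA, FP, IA, and IB the \emph{Basic Conditions}.

\medskip
The other four conditions of \cite{GPW} are the following.
\begin{itemize}
\item \textbf{Agent Anonymity (AA).} Permuting the endowments permutes the outputs in the same way.
\item \textbf{Zero Preserving (ZP).} If $X_i=0$, then $H_i(\Xv|\G)=0$.
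\item \textbf{Scale Invariance (SI).} If $X_j=0$ and $\alpha\in[0,1]$, then $H_j(\Xv_{i\to j}(\alpha X_i)|\G)=\alpha H_i(\Xv|\G)$.
\item \textbf{Continuity from Above (CA).} If $Y_m\downarrow Y$ in $\X$, then
\[
H_i\big(Y_m\ev^{(i)}+(S-Y_m)\ev^{(j)}\big|\G\big)\downarrow H_i\big(Y\ev^{(i)}+(S-Y)\ev^{(j)}\big|\G\big).
\]
\end{itemize}
Our main theorem assumes none of these four. It uses the following property instead.

\begin{property}[\textbf{Information Locality -- IL}]
If two allocations $\Xv,\Yv$ of $S$ agree on $A\in\G^S$, then $H(\Xv|\G)=H(\Yv|\G)$ on $A$.
\end{property}

Thus, once an event has been observed, payments do not depend on what the endowments would have been outside it. Under the Basic Conditions, IL follows from CA, and it is automatic when $\Omega$ is finite (Lemmas \ref{lem:local} and \ref{lem:reduction}).

\subsection{An Illustrative Example}

\begin{example}[A flat-rate option]\label{ex:cap}
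Fix $\beta\in(0,1)$ and $c>0$, and write $\A=\G^S$. The Expected Shortfall mechanism of \cite{GPW} pays $\ell(X_i)$ to agent $i$, where
\[
\ell(X)=\inf\{\E^Q[X|\A]:Q\in\Delta(\A),\ \mathrm dQ/\mathrm d\PP\le1/\beta\}.
\]
Suppose that an agent may instead pay the flat fee $c$ and receive her conditional mean. Then
\[
H_i(\Xv|\G)=\max\{\ell(X_i),\ \E[X_i|\A]-c\},
\]
with the maximum taken state by state. Relative to the conditional mean, the charge is $\min\{\E[X_i|\A]-\ell(X_i),c\}$. Capping a nonnegative subadditive charge leaves it subadditive, so FP holds. All the other conditions above hold as well, except SI, which fails unless the uncapped charge is identically zero.
\end{example}

\subsection{Representation of Allocation Mechanisms}

\subsubsection{Rounded Conditional Means}
The following functions are monotone versions of the Chv\'atal functions of Blair and Jeroslow \cite{BJ}.

\begin{definition}
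A \emph{rounding formula of depth $0$} on $\R^d$ is a nonzero linear form with nonnegative coefficients. A \emph{rounding formula of depth at most $r$} is a nonempty finite sum of terms $wg$ or $w\fl g$, where $w>0$ and $g$ has depth at most $r-1$. For a rounding formula $f$, let
\[
M_f(x):=\max\{m\in\R: f(x_1-m,\dots,x_d-m)\ge0\}.
\]
A \emph{rounded conditional mean given} $\A\in\Sigma$ is a mapping
\[
R(X)=M_f\big(\E^{Q_1}[X|\A],\dots,\E^{Q_d}[X|\A]\big),\qquad X\in\X,
\]
where $f$ is a rounding formula on some $\R^d$ and $Q_1,\dots,Q_d\in\Delta(\A)$.
\end{definition}

The platform takes over $X$ and pays the largest amount $m$ for which the residual $X-m$ passes an accounting test. The test values the residual under finitely many models and aggregates the values, rounding some subtotals down. At depth $0$, $M_f$ is a weighted average and $R$ is a conditional expectation. For $f(x)=\fl{x_1}+\fl{x_2}$,
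\[
M_f(x)=\frac{x_1+x_2}{2}-\operatorname{dist}\Big(\frac{x_1-x_2}{2},\Z\Big),
\]
which is the sure amount obtainable when fair bets come in whole units.

A \emph{filter base} is a nonempty family of nonempty sets such that the intersection of any two members contains a member.

\begin{theorem}\label{thm:main}
For a mapping $H:\X^n\times\Sigma\to\X^n$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $H$ satisfies the Basic Conditions and IL.
\item For each $(S,\G)$ there is a filter base $\mathfrak D(S,\G)$ of sets of rounded conditional means given $\G^S$ such that
\begin{equation}\label{eq:main}
H_i(\Xv|\G)=\sup_{\D\in\mathfrak D(S,\G)}\ \inf_{R\in\D}R(X_i)
\end{equation}
for all allocations $\Xv$ of $S$ and all $i\in[n]$.
\item For each $(S,\G)$, each finite set of allocations of $S$, and each $\varepsilon>0$, there is a rounded conditional mean $R$ given $\G^S$ such that $\|H_i(\Xv|\G)-R(X_i)\|_1\le\varepsilon$ for all $\Xv$ in that set and all $i\in[n]$.
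\end{enumerate}
Every such $H$ belongs to $\mathcal{AM}$ and satisfies AA and ZP.
\end{theorem}

In particular, $H$ satisfies the eight conditions of \cite{GPW} other than SI if and only if it satisfies CA and has the form \eqref{eq:main}. Statement (iii) is what we mean by a pointwise limit. In (ii), the worst case rises as the set $\D$ shrinks, and $H$ is the limit along the filter base.

The limit can be dispensed with under the next property, provided that the state space is finite.

\begin{property}[\textbf{Strict Frictions -- SF}]
If $Y\in\X$ is not $\G^S$-measurable and $\Yv_t=(tY,-tY,S,0,\dots,0)$, then $\liminf_{t\to\infty}t^{-1}\E[\mathcal C^{\Yv_t,\G}(H)]>0$.
\end{property}

\begin{theorem}\label{thm:finite}
Suppose that $\Omega$ is finite and $H$ satisfies SF. Then $H$ satisfies the Basic Conditions if and only if for each $(S,\G)$ there is a nonempty set $\D(S,\G)$ of rounded conditional means given $\G^S$ such that
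\[
H_i(\Xv|\G)=\inf_{R\in\D(S,\G)}R(X_i)
\]
for all allocations $\Xv$ of $S$ and all $i\in[n]$.
\end{theorem}

\subsubsection{Two-Part Tariffs}
SI requires the cost of a fraction $\alpha$ of a position to be linear in $\alpha$. We now require only that it be concave.

\begin{axiom}[\textbf{Economies of Scale -- ES}]
If $X_j=0$, then $\alpha\mapsto H_j(\Xv_{i\to j}(\alpha X_i)|\G)$ is convex on $[0,1]$.
\end{axiom}

\begin{definition}
A \emph{two-part tariff given} $\A$ is a pair $(\Q,c)$ with $\emptyset\ne\Q\subseteq\Delta(\A)$ and $0\le c\in L^1(\A)$. A \emph{menu} is a set of tariffs that contains a tariff with $c=0$ and is closed under combination: if it contains $(\Q,c)$ and $(\Q',c')$, then it contains $(\Q\cap\Q',c+c')$.
\end{definition}

The fee $c$ does not depend on the agent's position. Paying it removes the models outside $\Q$, and paying two fees removes both groups of models.

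\begin{theorem}\label{thm:tariff}
Suppose that $H$ satisfies CA. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $H$ satisfies the Basic Conditions and ES.
\item For each $(S,\G)$ there is a menu $\mathcal M(S,\G)$ given $\G^S$ such that
\[
H_i(\Xv|\G)=\max_{(\Q,c)\in\mathcal M(S,\G)}\Big\{\inf_{Q\in\Q}\E^Q[X_i|\G^S]-c\Big\}
\]
for all allocations $\Xv$ of $S$ and all $i\in[n]$.
\end{enumerate}
\end{theorem}

\subsubsection{Robust Conditional Mean Allocation Mechanisms}
The Basic Conditions alone imply the formula of \cite{GPW}, up to a charge that is negligible for large positions.

\begin{proposition}\label{prop:large}
If $H$ satisfies the Basic Conditions, then for each $(S,\G)$ there are a nonempty set $\Q\subseteq\Delta(\G^S)$ with uniformly bounded densities and a nonnegative mapping $\psi:\X\to L^1(\G^S)$ such that
\[
H_i(\Xv|\G)=\min_{Q\in\Q}\E^Q[X_i|\G^S]-\psi(X_i)
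\]
for all allocations $\Xv$ of $S$ and all $i$, and $\|\psi(tX)\|_1=o(t)$ as $t\to\infty$ for each $X\in\X$.
\end{proposition}

A small part of SI is enough to eliminate this charge.

\begin{axiom}[\textbf{Weak Scale Invariance -- WSI}]
For one fixed $\alpha\in(0,1)$, $X_j=0$ implies $H_j(\Xv_{i\to j}(\alpha X_i)|\G)\ge\alpha H_i(\Xv|\G)$.
\end{axiom}

\begin{theorem}\label{thm:SI}
For a mapping $H:\X^n\times\Sigma\to\X^n$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $H$ satisfies the Basic Conditions and WSI.
\item For each $(S,\G)$ there is a nonempty $\Q\subseteq\Delta(\G^S)$ with uniformly bounded densities such that $H_i(\Xv|\G)=\min_{Q\in\Q}\E^Q[X_i|\G^S]$ for all allocations $\Xv$ of $S$ and all $i$.
\item $H\in\mathcal{AM}$, and $H$ satisfies the Basic Conditions, AA, ZP, SI, and CA.
\end{enumerate}
If some event has probability in $(0,1)$, then none of the six conditions in (i) follows from the other five. This remains true within $\mathcal{AM}$ and with SI in place of WSI.
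\end{theorem}

Under the Basic Conditions, concavity of the payment in the agent's own endowment, for a fixed total, implies WSI. This is why replacing SI by concavity yields no new mechanisms.

\section{Examples}\label{sec:examples}

No condition above compares different pairs $(S,\G)$. Unless stated otherwise, we therefore specify an example by a function $h$, set $H_i(\Xv|\G)=h(X_i)$ for $S=0$ and $\G=\{\emptyset,\Omega\}$, and set $H_i(\Xv|\G)=\E[X_i|\G^S]$ for all other pairs. By Lemma \ref{lem:reduction}, the Basic Conditions hold if $h$ is real-valued, monotone, and superadditive, and fixes constants.

We write $D(X)=\E|X-\E X|$. This is a seminorm, and $D(X)\le2\E X$ for $X\ge0$.

\subsection{Indivisible Bets}
Let $\Omega=\{-1,1\}^k$ carry the uniform measure, with coordinates $\xi_1,\dots,\xi_k$. A platform that can sell the fair bets $\xi_j$ only in whole units can guarantee
\begin{equation}\label{eq:bets}
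h(X)=\sup_{\lambda\in\Z_+^k}\ \min_{\omega\in\Omega}\Big(X(\omega)-\sum_j\lambda_j\xi_j(\omega)\Big).
\end{equation}
This function is monotone and superadditive, and $\min X\le h(X)\le\E X$. Theorem \ref{thm:main} applies to it. Let $V=\sum_j\xi_j^+$ count the successful bets.

\begin{proposition}\label{prop:depth}
Let $h$ be given by \eqref{eq:bets}. If $R$ is a rounded conditional mean given $\{\emptyset,\Omega\}$ whose formula has depth at most $r<k$, then
\[
\max_{X\in\{\xi_1,\dots,\xi_k,V\}}|R(X)-h(X)|\ge\frac{k-r}{2(k+1)}.
\]
\end{proposition}

Hence Theorem \ref{thm:main} becomes false under any universal bound on the depth, however many probability models are allowed.

\subsection{The Role of the Hypotheses}
The next two examples show that Theorem \ref{thm:finite} needs both SF and finiteness. In particular, the supremum in \eqref{eq:main} cannot be removed in general.

\begin{example}
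Let $\Omega=\{1,2\}$ with equal probabilities, and let
\[
h(x)=\max\{\min(x_1,x_2),\,x_1-1\}=x_1-\min\{(x_1-x_2)^+,1\}.
\]
The Basic Conditions hold. Suppose that a rounded mean $R$, with models $Q_1,\dots,Q_d$, dominates $h$. By Lemma \ref{lem:formula}, $R(x)\le\sum_rw_r\E^{Q_r}[x]$ for a probability vector $w$ that is positive at each coordinate on which the formula depends. This linear function dominates $x_1-1$, so it equals $x_1$. Every model with $w_r>0$ is therefore the point mass at state $1$, and $R(x)=x_1$. Thus $h$ is not an infimum of rounded means.
\end{example}

\begin{example}
Let $\Omega=[0,1]$ with Lebesgue measure, $\phi(a)=\min\{a,\max(1,4-a)\}$, and
\[
h(X)=\E X-\tfrac18D(X)-\tfrac38\phi(D(X)).
\]
Since $\phi$ is $1$-Lipschitz, $h$ is monotone. Also, $\phi\circ D$ is subadditive. If $D(X),D(Y)\ge1$, this follows from $\phi\le2$ and $\phi\ge1$ on $[1,\infty)$. If $D(X)\le1$, it follows from the Lipschitz bound and $\phi(D(X))=D(X)$.

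At the other pairs $(S,\G)$, use $\E[X|\G^S]-\frac12\E\big[|X-\E[X|\G^S]|\,\big|\,\G^S\big]$. Then the Basic Conditions and SF hold. For the Rademacher functions $r_m$, the sequence $2r_1+3r_m$ converges weakly to $2r_1$, whereas
\[
h(2r_1+3r_m)=-\tfrac34>-1=h(2r_1)\qquad(m\ge2).
\]
Rounded means given the trivial $\sigma$-algebra are weakly continuous, so their infima are weakly upper semicontinuous. Hence $h$ is not such an infimum.
\end{example}

\begin{example}
IL cannot be omitted from Theorem \ref{thm:main}. On $[0,1]$, modify the conditional mean rule only at $S=0$ and $\G=\sigma([0,\frac12])$. There, pay $\E[X_i|\G]$ if $X_i$ is bounded below, and $\E[X_i|\G]-1$ otherwise. The Basic Conditions hold by Lemma \ref{lem:reduction}, and IL fails.
\end{example}

\section{Relation to the Mathematical Literature}\label{sec:math}

The reduction of a mechanism to an operator in one endowment comes from \cite{JKLW,GPW}. In \cite{GPW} the operator is superlinear and is represented by a Hahn--Banach argument, as in the theory of conditional risk measures \cite{DS,FKV}. Here it is only superadditive, so its acceptance set is an additive semigroup that need not be convex.

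Our separation tool comes from integer programming. Chv\'atal \cite{Chv} and Schrijver \cite{Sch80} showed that repeated rounding proves the infeasibility of integer programs. Wolsey \cite{Wol} and Blair and Jeroslow \cite{BJ} developed the associated duality. Ryan \cite{Ryan} and Basu et al.\ \cite{BMRW} describe finitely generated integer monoids and mixed-integer representable sets by Chv\'atal inequalities. Lemma \ref{lem:farkas} belongs to this theory and is not new. These results concern finite rational systems. The new steps are Lemma \ref{lem:interpolation}, which treats operators from $L^1(\F)$ to $L^1(\A)$ with one deterministic formula, and Lemma \ref{lem:separation}, which separates a point from a semigroup that need not be finitely generated or rational. Proposition \ref{prop:depth} adapts the half-integral argument of Chv\'atal, Cook, and Hartmann \cite{CCH}.

Max--min formulas for general monotone translation-equivariant functionals are known; see Jia et al.\ \cite{JXZ} and Chandrasekher et al.\ \cite{CFIL}. They do not single out the superadditive functionals. The sets of measures in the proof of Theorem \ref{thm:tariff} are conditional versions of sets used in \cite{JXZ}. Choosing a set of priors at a cost is the model of costly ambiguity perception \cite{AN}, which is axiomatized there for preferences over lotteries of acts. Theorem \ref{thm:tariff} derives a conditional form of it, with closure under combination, from FP and ES.

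Proposition \ref{prop:large} and Theorem \ref{thm:SI} use more familiar methods. The continuity argument is of Namioka--Klee type \cite{BF}. For scalar risk measures, it is known that subadditivity and star-shapedness imply homogeneity \cite{CCMTW}.

\section{Conclusion}\label{sec:conclusion}

Under the Basic Conditions and locality, removing Scale Invariance amounts to allowing conditional expectations to be rounded down and passing to limits. The resulting class contains flat-rate options and indivisible lots, and each of its members agrees to first order, for large positions, with a robust conditional mean mechanism. We have not determined exactly which members are a single worst case of rounded conditional means. Theorem \ref{thm:finite} gives a sufficient condition, and Section \ref{sec:examples} gives two obstructions.

\appendix

\section{Integer-Programming Background}

For $\lambda\in\Z_+^k$, write $|\lambda|=\sum_j\lambda_j$. Vectors are ordered coordinatewise, and $\one=(1,\dots,1)$.

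\begin{lemma}\label{lem:formula}
Let $f$ be a rounding formula, and let $\bar f$ be the linear form obtained by deleting its floors. Then $f$ is monotone, superadditive, and upper semicontinuous, with $f(0)=0$ and $\bar f-C\le f\le\bar f$ for some constant $C$. It depends only on the coordinates that have positive weight in $\bar f$.

The function $M_f$ is well defined, monotone, superadditive, and continuous. It satisfies $M_f(x+m\one)=M_f(x)+m$ and
\[
\min_rx_r\le M_f(x)\le\bar f(x)/\bar f(\one)\le\max_rx_r.
\]
Moreover, $M_f(x)\ge0$ if and only if $f(x)\ge0$.
\end{lemma}

\begin{proof}
The claims about $f$ follow by induction on the depth. They imply that $\{m:f(x-m\one)\ge0\}$ is a closed half-line that contains $\min_rx_r$ and is bounded above by $\bar f(x)/\bar f(\one)$. The set $\{f\ge0\}$ is closed upward and under addition, so $M_f$ is monotone and superadditive. The translation identity is immediate. Together with monotonicity, it makes $M_f$ $1$-Lipschitz for the maximum norm.
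\end{proof}

We use the following theorem of Chv\'atal \cite{Chv} and Schrijver \cite{Sch80}; see \cite[Corollary 23.2b]{Sch86}. \emph{If a finite system of rational linear inequalities in $\lambda$ has no integer solution, then $0\cdot\lambda\le-1$ can be derived from it in finitely many steps. Each step forms a nonnegative combination $w\cdot\lambda\le\beta$ of the available inequalities, with $w$ integral, and appends $w\cdot\lambda\le\beta'$ for some $\beta'\ge\fl\beta$.}

\begin{lemma}\label{lem:farkas}
Let $a_1,\dots,a_k,b\in\mathbb Q^d$. If no $\lambda\in\Z_+^k$ satisfies $\sum_j\lambda_ja_j\le b$, then there is a rounding formula $f$ with $f(b)<0$ and $f(a_j)\ge0$ for all $j$.
\end{lemma}

\begin{proof}
Say that $f$ \emph{certifies} $w\cdot\lambda\le\beta$ if $f$ is zero or a rounding formula, $w_j\le f(a_j)$ for all $j$, and $f(b)\le\beta$. The rows of $\sum_j\lambda_ja_j\le b$ are certified by the coordinate functions, and $-\lambda_j\le0$ is certified by zero. Suppose that a step combines inequalities certified by $f_1,\dots,f_p$, with weights $y_s\ge0$. Since $w$ is integral, $\fl{\sum_sy_sf_s}$ certifies the appended inequality. Hence some $f$ certifies $0\cdot\lambda\le-1$. It is not zero, because $f(b)\le-1$.
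\end{proof}

\section{Representations of Superadditive Mappings}

Fix $\A\in\Sigma$. A \emph{valuation given $\A$} is a monotone superadditive mapping $h:\X\to L^1(\A)$ such that $h(Z)=Z$ for $Z\in L^1(\A)$. Applying superadditivity with $Z$ and $-Z$ gives
\[
h(X+Z)=h(X)+Z\qquad(Z\in L^1(\A)).
\]
Since $h(X)\ge h(Y)+h(-|X-Y|)$, we also have
\begin{equation}\label{eq:modulus}
|h(X)-h(Y)|\le-h(-|X-Y|).
\end{equation}
We call $h$ \emph{local} if $X=Y$ on $A\in\A$ implies $h(X)=h(Y)$ on $A$. In that case $X\le Y$ on $A$ implies $h(X)\le h(Y)$ on $A$. By Lemma \ref{lem:formula}, every rounded conditional mean is a local valuation.

\subsection{Locality and Large Positions}

\begin{lemma}\label{lem:local}
A valuation that is continuous from above is local. This applies to every $L^1$-continuous valuation, and to every valuation on a finite space.
\end{lemma}

\begin{proof}
Let $X=Y$ on $A\in\A$, and put $U=|X-Y|$. Then $h(-(U\wedge m))\ge-m\one_{A^c}$. Letting $m\to\infty$ gives $h(-U)\ge0$ on $A$, and \eqref{eq:modulus} proves locality. A monotone $L^1$-continuous mapping is continuous from above. On a finite space, \eqref{eq:modulus} shows that $h$ is $1$-Lipschitz for the maximum norm.
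\end{proof}

\begin{lemma}\label{lem:large}
For every valuation $h$, the set
\[
\Q_h:=\{Q\in\Delta(\A):\E^Q[X|\A]\ge h(X)\text{ for all }X\in\X\}
\]
is nonempty and convex, and its densities are uniformly bounded. For each $X\in\X$,
\[
t^{-1}h(tX)\longrightarrow h^\infty(X):=\min_{Q\in\Q_h}\E^Q[X|\A]\quad\text{in }L^1\text{ as }t\to\infty.
\]
\end{lemma}

\begin{proof}
By superadditivity, $2^{-m}h(2^mX)$ increases with $m$. It is at most $-h(-X)$, because $0\ge h(2^mX)+2^mh(-X)$. Its limit $g(X)$ defines a valuation with $g\ge h$ and $g(2X)=2g(X)$.

\emph{Continuity.} Put $p(Y)=-\E[g(-Y)]$ for $Y\ge0$. Then $p$ is finite and monotone, and $p(2Y)=2p(Y)$. Suppose that there were $Y_m\ge0$ with $\|Y_m\|_1\le1$ and $p(Y_m)\ge m2^m$. Then $p(\sum_l2^{-l}Y_l)\ge m$ for every $m$, which is impossible. By dyadic scaling, there is therefore a constant $L$ with $p(Y)\le L\|Y\|_1$ for all $Y\ge0$. By \eqref{eq:modulus}, $g$ is $L$-Lipschitz in $L^1$, and hence local.

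\emph{Homogeneity.} The mapping $g$ is midpoint concave and continuous, hence concave. So $g(tX)\ge tg(X)$ for $t\in(0,1]$, and by dyadic scaling for all $t>0$. Applying this to $1/t$ and $tX$ gives equality.

\emph{Duality.} Fix $X_0\in\X$. The functional $\E[g(\cdot)]$ is continuous and superlinear. By the Hahn--Banach theorem, there is $W\in L^\infty$ with $\E[WX]\ge\E[g(X)]$ for all $X$, with equality at $X_0$. Testing with $X\ge0$ and with $\pm Z\in L^1(\A)$ gives $W\ge0$ and $\E[W|\A]=1$. By locality,
\[
\E[\one_AWX]\ge\E[g(\one_AX)]=\E[\one_Ag(X)]\qquad(A\in\A).
\]
Thus $\E[WX|\A]\ge g(X)\ge h(X)$, so $W$ defines a member of $\Q_h$. Also $\E[WX_0|\A]=g(X_0)$, since the expectations agree.

Conversely, scaling shows that each $Q\in\Q_h$ satisfies $\E^Q[\cdot|\A]\ge g$. Hence $g=h^\infty$, and $Q(B)\le p(\one_B)\le L\PP(B)$ for all $B\in\F$. Convexity of $\Q_h$ is clear from the densities.

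\emph{Convergence.} Fix $m$, and write $t=l2^m+s$ with $l\in\Z_+$ and $0\le s<2^m$. Then $h(tX)\ge l\,h(2^mX)+h(-2^m|X|)$. Letting $t\to\infty$ and then $m\to\infty$ gives $\liminf_tt^{-1}\E[h(tX)]\ge\E[g(X)]$. Since $t^{-1}h(tX)\le g(X)$, convergence in $L^1$ follows.
\end{proof}

\subsection{Approximation by Rounded Conditional Means}

\begin{lemma}\label{lem:interpolation}
Let $h$ be a local valuation, $X_1,\dots,X_k\in\X$, and $\varepsilon>0$. There is a rounded conditional mean $R$ given $\A$ such that, for all $j\in[k]$,
\[
R(X_j)\ge h(X_j)-\varepsilon\qquad\text{and}\qquad\|R(X_j)-h(X_j)\|_1\le2\varepsilon.
\]
\end{lemma}

\begin{proof}
All valuations commute with adding elements of $L^1(\A)$, so we may assume that $h(X_j)=0$ for all $j$. Take $Q_0\in\Q_h$ with density $W_0$, and write $T_0X=\E^{Q_0}[X|\A]$. Then $T_0X_j\ge0$. Put $U_j=X_j+\varepsilon$ and $V_j=X_j-\varepsilon$. We construct a test that accepts every $U_j$ almost surely and rejects every $V_j$ outside a small event.

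\emph{Step 1: witnessing events.} For $i\in[k]$ and $\lambda\in\Z_+^k$, let
\[
B_{i,\lambda}=\Big\{\sum_j\lambda_jU_j-V_i\ge\varepsilon/2\Big\},\qquad p_{i,\lambda}=\PP(B_{i,\lambda}|\A).
\]
On $\{p_{i,\lambda}=0\}\in\A$ we have $\sum_j\lambda_jU_j\le V_i+\varepsilon/2$. On that event, superadditivity and locality give
\[
0\le h\Big(\sum_j\lambda_jU_j\Big)\le h(V_i)+\varepsilon/2=-\varepsilon/2.
\]
Hence $p_{i,\lambda}>0$ almost surely.

\emph{Step 2: finitely many models.} For an integer $N\ge1$ and $\delta>0$, let
\[
A=\Big\{\sum_j\big(T_0X_j+\E[\,|X_j|\mid\A]\big)\le N\varepsilon\Big\}\cap\bigcap_{i\in[k],\ |\lambda|\le2N}\{p_{i,\lambda}\ge\delta\}\in\A.
\]
Choosing $N$ large and then $\delta$ small makes $\PP(A^c)$ arbitrarily small. Fix them so that $\PP(A)>0$ and
\begin{equation}\label{eq:tail}
\E[\one_{A^c}T_0X_j]\le\varepsilon\qquad(j\in[k]).
\end{equation}
For $i\in[k]$ and $|\lambda|\le2N$, the bounded density
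\[
\one_{A\cap B_{i,\lambda}}/p_{i,\lambda}+\one_{A^c}W_0
\]
defines a member of $\Delta(\A)$. Denote its conditional expectation given $\A$ by $T_{i,\lambda}$. Let $TX$ be the random vector, of dimension $d$ say, with coordinates $T_0X$ and $T_{i,\lambda}X$. All $TU_j$ and $TV_j$ are bounded on $A$. On $A$ we also have
\begin{equation}\label{eq:witness}
\sum_j\lambda_jT_{i,\lambda}U_j-T_{i,\lambda}V_i\ge\frac\varepsilon2\quad(|\lambda|\le2N),\qquad T_0U_j\ge\varepsilon,\qquad T_0V_i\le(N-1)\varepsilon.
\end{equation}

\emph{Step 3: finitely many integer programs.} Choose a rational $\eta>0$ with $(2N+1)\eta<\varepsilon/2$. Round each $TU_j$ down, and each $TV_i$ up, to the grid $\eta\Z^d$. This partitions $A$ into finitely many non-null events $A_1,\dots,A_m\in\A$ on which the rounded vectors are constant. Call these constants $a^s_j$ and $b^s_i$ on $A_s$.

No $\lambda\in\Z_+^k$ satisfies $\sum_j\lambda_ja_j^s\le b_i^s$. If $|\lambda|\le2N$, then by \eqref{eq:witness} the left side exceeds the right side in coordinate $(i,\lambda)$ by at least $\varepsilon/2-(2N+1)\eta>0$. If $|\lambda|>2N$, then in coordinate $0$ the left side is at least $|\lambda|\varepsilon/2>N\varepsilon$, while the right side is at most $N\varepsilon$.

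By Lemma \ref{lem:farkas} and monotonicity, there are rounding formulas $f_{s,i}$ such that
\begin{equation}\label{eq:cell}
f_{s,i}(TU_j)\ge0>f_{s,i}(TV_i)\quad\text{on }A_s,\qquad i,j\in[k].
\end{equation}

\emph{Step 4: one formula.} Let $T^sX$ equal $TX$ on $A_s$ and $(T_0X)\one$ off $A_s$. By pasting, each coordinate of $T^s$ is a conditional expectation under a member of $\Delta(\A)$. The vectors $T^sV_j$ are bounded on $A$, so there is a constant $L>0$ with $f_{s,i}(T^sV_j)<L$ on $A$ for all $s,i,j$. Define
\[
f(x^1,\dots,x^m)=\sum_{s=1}^m\sum_{i=1}^k\Big\lfloor\frac{f_{s,i}(x^s)}{L}\Big\rfloor,\qquad R(X)=M_f(T^1X,\dots,T^mX).
\]

At $X=U_j$ every term of $f$ is nonnegative. This follows from \eqref{eq:cell} on $A_s$, and from $T^sU_j\ge0$ off $A_s$. Hence $R(X_j)\ge-\varepsilon$.

At $X=V_i$ and on $A_s$, every term is at most $0$, and the term $(s,i)$ is at most $-1$. Hence $R(X_i)<\varepsilon$ on $A$.

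Off $A$ all arguments of $M_f$ coincide, so $R(X_j)=T_0X_j$ there. With \eqref{eq:tail}, this gives $\|R(X_j)\|_1\le2\varepsilon$.
\end{proof}

\subsection{Separation on Finite Spaces}

\begin{lemma}\label{lem:separation}
Let $h:\R^\Omega\to\R$ be a valuation given the trivial $\sigma$-algebra, where $\Omega$ is finite and every state has positive probability. Suppose that $h^\infty(y)+h^\infty(-y)<0$ for all nonconstant $y$. If $h(x)<0$, then some rounded mean $R$ satisfies $R\ge h$ and $R(x)<0$.
\end{lemma}

\begin{proof}
We identify measures with probability vectors and use the maximum norm. The set $K=\{h\ge0\}$ is closed, is closed under addition, contains the nonnegative vectors, and omits $x$. It suffices to find a rounding formula $f$ and a matrix $T$, whose rows are probability vectors, such that $f(Ty)\ge0$ on $K$ and $f(Tx)<0$. Indeed, $R=M_f\circ T$ then satisfies $R(y-h(y))\ge0$ for all $y$.

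\emph{Step 1: a coercive model.} Take $q$ in the relative interior of $\Q_h$. Suppose that $h^\infty(y)\ge0$ and $q\cdot y=0$. The function $Q\mapsto Q\cdot y$ is nonnegative on $\Q_h$ and vanishes at $q$, so it vanishes on $\Q_h$. Thus $h^\infty(\pm y)=0$. By hypothesis $y$ is constant, and so $y=0$. Since $\{h^\infty\ge0\}$ is a closed cone containing $K$, compactness gives $\gamma>0$ such that
\begin{equation}\label{eq:coercive}
q\cdot y\ge\gamma\|y\|\qquad(y\in K).
\end{equation}
Put $\rho=|q\cdot x|+1$. Then $K_\rho=\{y\in K:q\cdot y\le\rho\}$ is compact.

\emph{Step 2: the other models.} The set $K^0=\{u:tu\in K\text{ for all }t\ge0\}$ is a closed convex cone containing the nonnegative vectors. For $y\in K$ we have $x-y\notin K^0$, because $x\notin K$. So some probability vector $Q$ is nonnegative on $K^0$ and has $Q\cdot(y-x)>0$. By compactness, finitely many such vectors $Q_1,\dots,Q_d$ satisfy $\max_rQ_r\cdot(y-x)>0$ on $K_\rho$. For a sufficiently small $\theta\in(0,1)$, the same holds for $q_r=(1-\theta)Q_r+\theta q$.

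Let $T$ have the rows $q_0=q,q_1,\dots,q_d$. Since $q\cdot(y-x)\ge1$ on $K\setminus K_\rho$, there is $\kappa>0$ with
\begin{equation}\label{eq:margin}
\max_{0\le r\le d}q_r\cdot(y-x)\ge\kappa\qquad(y\in K).
\end{equation}

\emph{Step 3: small elements of $K$.} There is $\delta\in(0,1)$ such that $Ty\ge0$ whenever $y\in K$ and $q\cdot y\le\delta$. Otherwise, by \eqref{eq:coercive}, there are an index $r\ge1$ and nonzero $y_m\in K$ with $y_m\to0$, $q_r\cdot y_m<0$, and $y_m/\|y_m\|\to u$. For each $t\ge0$,
\[
tu=\lim_m\fl{t/\|y_m\|}\,y_m\in K,
\]
so $u\in K^0$. Then $q_r\cdot u\ge\theta\gamma>0$, a contradiction.

\emph{Step 4: intermediate elements.} Choose a rational $\tau\in(0,\delta/2)$ with $(2\rho/\delta+1)\tau<\kappa$. For $y\in K$ with $\delta\le q\cdot y\le\rho$, round $Ty$ down to the grid $\tau\Z^{d+1}$. Only finitely many vectors $a_1,\dots,a_k$ arise. Choose $y_j$ producing $a_j$, and round $Tx$ up to a grid vector $b$.

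Suppose that $\sum_j\lambda_ja_j\le b$ for some $\lambda\in\Z_+^k$. Coordinate $0$ gives $|\lambda|\delta/2\le\rho$. Then $y=\sum_j\lambda_jy_j\in K$ satisfies $T(y-x)\le(|\lambda|+1)\tau\one$, contrary to \eqref{eq:margin}. Lemma \ref{lem:farkas}, monotonicity, and Step 3 now give a rounding formula $g$ with $g(Tx)<0$ and $g(Ty)\ge0$ on $K_\rho$.

\emph{Step 5: large elements.} By Lemma \ref{lem:formula} and \eqref{eq:coercive}, there is $C>0$ with $g(Ty)\ge-C\,q\cdot y$ on $K\setminus K_\rho$. On that set, $\fl{q\cdot y/\rho}\ge q\cdot y/(2\rho)$. Put
\[
f(z)=g(z)+2\rho C\fl{z_0/\rho}.
\]
Then $f(Ty)\ge0$ on $K\setminus K_\rho$. The added term is nonnegative at $Ty$ for $y\in K_\rho$, and it is nonpositive at $Tx$. Thus $f$ has the required properties.
\end{proof}

\section{Proofs of the Main Results}

\begin{lemma}\label{lem:reduction}
A mapping $H$ satisfies the Basic Conditions if and only if for each $(S,\G)$ there is a valuation $h$ given $\G^S$ such that $H_i(\Xv|\G)=h(X_i)$ for all allocations $\Xv$ of $S$ and all $i$. In that case $H\in\mathcal{AM}$, AA and ZP hold, and:
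\begin{itemize}
\item IL holds if and only if every $h$ is local;
\item CA holds if and only if every $h$ is continuous from above;
\item ES holds if and only if $t\mapsto h(tX)$ is convex on $[0,\infty)$ for all $h$ and $X$;
\item SI holds if and only if every $h$ is positively homogeneous;
\item WSI holds with a given $\alpha$ if and only if $h(\alpha X)\ge\alpha h(X)$ for all $h$ and $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume the Basic Conditions and fix $(S,\G)$. By OA, we can merge all agents other than $i$ into one fixed agent. So $H_i(\Xv|\G)=h_i(X_i)$ on allocations of $S$, for some $h_i:\X\to\X$.

Because $n\ge3$, any two coordinates of an allocation of $S$ can be prescribed freely. Hence IF gives $h_i(U)\ge h_j(V)$ whenever $i\ne j$ and $U\ge V$. Taking $U=V$ shows that all the $h_i$ equal one mapping $h$, which is then monotone. By IA and IB, $h$ maps into $L^1(\G^S)$ and fixes that space. FP with $X_i=U+V$, $X_j=0$, and $Z=V$ gives superadditivity.

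The converse and the listed equivalences follow by substitution. AA and ZP are immediate, and $\sum_ih(X_i)\le h(S)=S$.
\end{proof}

In the proofs below we fix $(S,\G)$, write $\A=\G^S$, and let $h$ be the corresponding mapping.

\subsection{Proof of Theorem \ref{thm:main}}
\emph{(i) implies (ii) and (iii).} By Lemma \ref{lem:reduction}, $h$ is a local valuation, and Lemma \ref{lem:interpolation} gives (iii). For a nonempty finite $F\subseteq\X$ and $\varepsilon>0$, let $\D_{F,\varepsilon}$ be the set of rounded conditional means $R$ with $R\ge h-\varepsilon$ on $F$. These sets are nonempty by the same lemma. They form a filter base, since
\[
\D_{F\cup F',\,\varepsilon\wedge\varepsilon'}\subseteq\D_{F,\varepsilon}\cap\D_{F',\varepsilon'}.
\]
Fix $X\in\X$. Applying the lemma to $F\cup\{X\}$ and $\varepsilon/m$ gives $R_m\in\D_{F,\varepsilon}$ with $R_m(X)\to h(X)$ in $L^1$. Hence $\inf_{R\in\D_{F,\varepsilon}}R(X)\le h(X)$. If $X\in F$, this infimum is at least $h(X)-\varepsilon$. Taking the supremum gives \eqref{eq:main}.

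\emph{(ii) implies (i).} Let $h(X)$ be the right side of \eqref{eq:main} at $X$. It equals $H_1(X,S-X,0,\dots,0|\G)$, so it is integrable. Essential infima and suprema are realized along countable subfamilies. Therefore $h$ is $\A$-measurable, monotone, and local, and it fixes $L^1(\A)$.

Given $\D,\D'$ in the filter base, choose a member $\D''\subseteq\D\cap\D'$. Then
\[
h(X+Y)\ge\inf_{R\in\D''}R(X+Y)\ge\inf_{R\in\D}R(X)+\inf_{R\in\D'}R(Y).
\]
Taking suprema over $\D$ and $\D'$ proves superadditivity, and Lemma \ref{lem:reduction} applies.

\emph{(iii) implies (i).} Each instance of a Basic Condition or of IL involves at most two allocations, with the same total and the same $\G$. It is satisfied by $\Xv\mapsto(R(X_i))_i$ for every rounded conditional mean $R$, and its conclusion is preserved under $L^1$ limits of the outputs.

The last assertion of the theorem is part of Lemma \ref{lem:reduction}.\qed

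\subsection{Proof of Theorem \ref{thm:finite}}
The formula implies the Basic Conditions by Theorem \ref{thm:main}. For the converse, we may take the states to be the non-null atoms of $\F$. By Lemma \ref{lem:local}, $h$ is local.

Fix $X\in\X$, $\varepsilon>0$, and an atom $A$ of $\A$. The value of $h(Y)$ on $A$ depends only on $Y|_A$, and it defines a scalar valuation on $\R^A$. By Lemma \ref{lem:large}, SF applied to variables vanishing off $A$ gives the hypothesis of Lemma \ref{lem:separation} for this valuation. Apply that lemma to $x=(X-h(X)-\varepsilon)|_A$.

Extend each resulting model to a member of $\Delta(\A)$ by using one fixed $Q_0\in\Q_h$ off $A$. The rounded conditional mean $R$ so obtained equals $\E^{Q_0}[\cdot|\A]$ off $A$. Thus $R\ge h$ everywhere, and $R(X)<h(X)+\varepsilon$ on $A$. Hence $h$ is the infimum of the rounded conditional means that dominate it.\qed

\subsection{Proof of Theorem \ref{thm:tariff}}
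\emph{(ii) implies (i).} The mapping $h$ defined by the menu is monotone and takes values in $L^1(\A)$. It fixes $L^1(\A)$, since all fees are nonnegative and one is zero. Combining optimal tariffs for $X$ and $Y$ gives $h(X+Y)\ge h(X)+h(Y)$.

For $t_0>0$, an optimal tariff for $t_0X$ supplies an affine function of $t\ge0$ that lies below $h(tX)$ and equals it at $t_0$. So $t\mapsto h(tX)$ is convex, and Lemma \ref{lem:reduction} applies.

\emph{(i) implies (ii).} The valuation $h$ is continuous from above, hence local. Call $(Y,c)$ \emph{admissible} if $Y\in\X$, $0\le c\in L^1(\A)$, and $h(tY)\ge-c$ for all $t\ge0$. To each finite list of admissible pairs $(Y_j,c_j)$, associate
\[
\Q=\{Q\in\Delta(\A):\E^Q[Y_j|\A]\ge0\text{ for all }j\},\qquad c=\sum_jc_j.
\]
Fix $Q_0\in\Q_h$ with density $W_0$. Since $t\E^{Q_0}[Y_j|\A]\ge-c_j$ for all $t\ge0$, we have $Q_0\in\Q$. The empty list has zero fee, and concatenating lists combines their tariffs. These tariffs therefore form a menu.

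\emph{Step 1: no tariff pays more than $h$.} Fix a list. Let $C$ be the convex cone of all $\sum_jZ_jY_j+U$, where $0\le U\in\X$ and the $Z_j$ are nonnegative simple $\A$-measurable variables. Locality gives $h(Z_jY_j)\ge-c_j$, so $h\ge-c$ on $C$.

The bound extends to the $L^1$ closure $\overline C$. Indeed, let $X_m\in C$ and $\sum_m\|X_m-X\|_1<\infty$. The variables $X+\sum_{l\ge m}|X_l-X|$ dominate $X_m$ and decrease to $X$, so continuity from above gives $h(X)\ge-c$.

Next, let $V\in\X$ satisfy $\E^Q[V|\A]\ge0$ for all $Q\in\Q$. We claim that $V\in\overline C$. By separation, it suffices to prove $\E[WV]\ge0$ for each $W\in L^\infty$ such that $\E[W\,\cdot\,]\ge0$ on $C$. Such a $W$ is nonnegative and has $\E[WY_j|\A]\ge0$ for all $j$. Put $w=\E[W|\A]$. For each $l\ge1$, the density
\[
\one_{\{w\ge1/l\}}W/w+\one_{\{w<1/l\}}W_0
\]
defines a member of $\Q$. Hence $\E[WV|\A]\ge0$ on $\{w>0\}$. Since $W=0$ on $\{w=0\}$, the claim follows.

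Now fix $X$ and let $G=\inf_{Q\in\Q}\E^Q[X|\A]$, so that $G\le\E^{Q_0}[X|\A]$. For $A_m=\{G\ge-m\}$, the variable $V=\one_{A_m}(X-G)$ is integrable and satisfies the hypothesis of the claim. So $h(V)\ge-c$. By locality and translation, $h(X)\ge G-c$ on $A_m$. Letting $m\to\infty$ gives $h(X)\ge G-c$ almost surely.

\emph{Step 2: some tariff pays $h(X)$.} Put $\varphi(t)=h(tX)$ and
\[
Z=\inf_{t>1}\frac{\varphi(t)-\varphi(1)}{t-1}.
\]
Convexity and $\varphi(0)=0$ give $h(X)\le Z\le\varphi(2)-\varphi(1)$, so $Z\in L^1(\A)$. Convexity also gives $\varphi(t)\ge h(X)+(t-1)Z$ for all $t\ge0$. With $c=Z-h(X)\ge0$, we obtain
\[
h(t(X-Z))=\varphi(t)-tZ\ge-c.
\]
Thus $(X-Z,c)$ is admissible. Its tariff pays at least $Z-c=h(X)$ at $X$, and by Step 1 it pays exactly that.\qed

\subsection{Proof of Proposition \ref{prop:large}}
Apply Lemmas \ref{lem:reduction} and \ref{lem:large}, with $\Q=\Q_h$ and $\psi=h^\infty-h$.\qed

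\subsection{Proof of Theorem \ref{thm:SI}}
Under (i), iterating WSI gives $h(X)\ge\alpha^mh(\alpha^{-m}X)$. By Lemma \ref{lem:large}, the right side converges to $h^\infty(X)\ge h(X)$. Hence $h=h^\infty$, which is (ii).

Under (ii), $h$ is a positively homogeneous valuation. If $L$ bounds the densities, then $|h(X)-h(Y)|\le L\E[\,|X-Y|\mid\A]$, so $h$ is continuous from above. Lemma \ref{lem:reduction} gives (iii). Clearly (iii) implies (i).

For independence, take an event $B$ with $p=\PP(B)\in(0,\frac12]$. We use the convention and the seminorm $D$ of Section \ref{sec:examples}. Note that $X\mapsto\E X+\theta D(X)$ is monotone for $|\theta|\le\frac12$.
\begin{enumerate}
\item \emph{IF.} Take $h(X)=\E X-2D(X)$. Then $h(\one_B)=p-4p(1-p)<h(0)$.
\item \emph{OA.} Take $H_i=\E X_i-\theta(\Xv)D(X_i)$, where $\theta(\Xv)=\dim\operatorname{span}\{X_1,\dots,X_n\}/(2n)$. Splitting an endowment cannot shrink the span, and a proportional split preserves it. So FP and SI hold. Agent $1$ receives different amounts at $(\one_B,-\one_B,0,\dots,0)$ and $(\one_B,-\one_B-1,1,0,\dots,0)$.
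\item \emph{FP.} Take $h(X)=\E X^+-\big(\E X^-+\frac12D(X^-)\big)$. It is monotone and positively homogeneous, but $h(\one_B-1)=p-1-p(1-p)<h(\one_B)+h(-1)$.
\item \emph{IA.} Take $h(X)=X$.
\item \emph{IB.} Take $h(X)=\min\{\E X,2\E X\}$.
\item \emph{WSI.} Take $h(X)=\E X-\min\{\frac12D(X),1\}$. For any $\alpha\in(0,1)$, we have $h(\alpha X)<\alpha h(X)$ once $\alpha D(X)\ge2$.
\end{enumerate}
Each example violates the named condition and satisfies the other five, and the first five satisfy SI. All belong to $\mathcal{AM}$: in the fourth the payments sum to $S$, and in the others $H_i\le\E X_i$ with $\sum_i\E X_i=0=S$.\qed

\subsection{Proof of Proposition \ref{prop:depth}}
For $\lambda\in\R^k$,
\begin{equation}\label{eq:cube}
\min_\omega\Big(V-\sum_j\lambda_j\xi_j\Big)=\sum_j\min\{\lambda_j,1-\lambda_j\}.
\end{equation}
Hence $h(V)=0$. Also $h(\xi_j)=0$ for all $j$.

Let $\eta$ be the maximum in the statement. Write $R=M_f\circ T$, where $T$ is the vector of expectations defining $R$, and put
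\[
a_j=T(\xi_j+\eta),\qquad b=T\Big(V-\frac{k-r}{2}+k\eta\Big).
\]
Since $R(\xi_j)\ge-\eta$, we have $f(a_j)\ge0$.

We claim the following for $0\le s\le r$. If $g$ has depth at most $s$, and $\lambda\in\{0,\frac12,1\}^k$ has at least $k-r+s$ coordinates equal to $\frac12$, then
\begin{equation}\label{eq:half}
\sum_j\lambda_jg(a_j)\le g(b).
\end{equation}
For $s=0$, this follows from \eqref{eq:cube} and the positivity and linearity of $g\circ T$. Inequality \eqref{eq:half} is preserved by positive combinations. For the inductive step, it therefore suffices to treat $\fl g$, where $g$ has depth at most $s-1$.

Put $w_j=\fl{g(a_j)}$. If $w\cdot\lambda$ is an integer, let $\lambda'=\lambda$. Otherwise some $j$ has $\lambda_j=\frac12$ and $w_j$ odd. In that case, obtain $\lambda'$ by changing this coordinate to $1$ if $w_j>0$, and to $0$ if $w_j<0$. In both cases $w\cdot\lambda'$ is an integer, $w\cdot\lambda\le w\cdot\lambda'$, and $\lambda'$ has at least $k-r+s-1$ coordinates equal to $\frac12$. By induction, $w\cdot\lambda'\le g(b)$. Hence $w\cdot\lambda\le\fl{g(b)}$, which proves the claim.

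Taking $s=r$, $g=f$, and $\lambda=\frac12\one$ gives $f(b)\ge0$. Therefore $\eta\ge R(V)\ge(k-r)/2-k\eta$, as required.\qed

\end{document}
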